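\documentclass[11pt]{article}

\usepackage[boxed,linesnumbered,noend,noresetcount,noline]{algorithm2e}
\usepackage{times}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent\textbf{#1}\hspace{0.3em}}
\newcommand{\id}[1]{\ensuremath{\mathit{#1}}}
\newcommand{\lit}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\enc}[1]{\langle #1\rangle}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DontPrintSemicolon

\begin{document}

\title{Is Wait-Freedom Free for Bounded Lock-Free Algorithms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lock-free algorithms are simple and fast, but they can starve an operation.
The known remedies either assume a benevolent scheduler, or add a helping mechanism which costs steps even when no operation is starving.

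We show that both can be avoided.
Let $A$ be any deterministic $n$-process algorithm using read, write, swap and compare-and-swap, in which an operation running alone finishes within $b$ steps and a local state fits in $b$ words.
For every threshold $K$, we transform $A$, as a black box, into an algorithm whose operations finish within $K+O(nb)$ steps under every scheduler, and which performs \emph{the same shared-memory steps as $A$} until some operation exceeds $K$ steps.
The transformation issues writes as swaps, and uses fetch-and-or, two spare bits per word, and garbage-collected records.
For $K=\Theta(n^2b/\varepsilon)$, every execution is at most $1+\varepsilon$ times as long as some execution of $A$ with the same history, so the amortized bounds of $A$ carry over.

The term $nb$ is optimal for step-preserving transformations.
No such transformation exists if the bound $b$ is dropped, if fetch-and-or is removed, or if writes return nothing.
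A variant which occasionally reads one extra register needs none of these three assumptions.
It makes every deterministic obstruction-free algorithm on the above primitives wait-free, and keeps the factor $1+\varepsilon$ for the bounded ones.
\end{abstract}

\section{Introduction}

A non-blocking algorithm tolerates the delay or failure of any process.
Such algorithms differ in whose progress they guarantee.
An \emph{obstruction-free} algorithm completes an operation that runs alone for long enough~\cite{HLM03}, a \emph{lock-free} algorithm always completes some operation, and a \emph{wait-free} algorithm completes all of them~\cite{Her91}.
Users would like the last guarantee, and designers usually provide one of the first two.
The accepted reason is that wait-freedom calls for \emph{helping}, which is hard to design and slows down the common case.

Following Herlihy and Shavit~\cite{HS11}, Alistarh, Censor-Hillel and Shavit~\cite{ACS14} asked whether one can write lock-free code and obtain wait-free progress anyway.
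Their answer rests on the scheduler.
If every live process is scheduled with probability at least $\theta$ at every step, and some operation completes in every $T$ steps, then every operation completes with probability $1$.
The resulting bound on the expected delay is exponential in $T$.
They obtain polynomial bounds for one class of retry loops under the uniform scheduler.

The other known answer is to change the algorithm, so that an operation which has run for too long on a lock-free \emph{fast path} asks for help on a wait-free \emph{slow path}~\cite{KP12,TP14}.
The slow path is then designed by hand, or the algorithm must first be put in a special form.
Moreover, operations on the fast path have to check whether anyone needs help.
This leaves a basic question open: can an \emph{arbitrary} lock-free algorithm be made wait-free, under an \emph{arbitrary} scheduler, without making it take more steps?

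\paragraph{Contribution.}
We answer this question for deterministic algorithms that use read, write, swap and compare-and-swap (CAS).
Call such an algorithm \emph{$b$-bounded} if, from any reachable configuration, an operation running alone finishes within $b$ steps, and if a local state fits in $b$ words.
The first condition is weaker than the bounded lock-freedom of~\cite{ACS14}, and allows algorithms that livelock.

Our main result (Theorem~\ref{thm:main}) turns any $b$-bounded algorithm $A$ for $n$ processes, and any threshold $K$, into an algorithm $\W_K(A)$ with three properties.
It is \emph{wait-free}, with worst-case step complexity $K+O(nb)$.
It is \emph{transparent}: until some operation exceeds $K$ steps, it takes the steps of $A$ and no others, the only difference being that writes are issued as swaps.
And it \emph{recovers}: each operation that exceeds $K$ steps costs the whole system $O(n^2b)$ additional steps.
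With $K=\Theta(nb)$ the worst case is $O(nb)$.
With $K=\Theta(n^2b/\varepsilon)$ the worst case is $O(n^2b/\varepsilon)$, and the amortized step complexity is within a factor $1+\varepsilon$ of that of $A$.
The transformation needs two spare bits per word, an atomic fetch-and-or, and a garbage collector for the records allocated on the slow path.

The difficulty is that a transparent algorithm never looks for requests for help.
We therefore place the request in the data.
The slow path sets a bit in every cell that the starving operation accesses.
A process that later touches one of these cells sees the bit in the response to its own step, and helps before it continues.
A process that touches none of them may run forever without noticing, but its steps commute with those of the starving operation.
After reordering, that operation runs alone, except for at most one interruption per process.
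This argument uses nothing about $A$ other than the bound $b$.

We then show that the hypotheses cannot simply be dropped (Section~\ref{sec:lower}).
A transparent transformation must have worst case $\Omega(nb)$, whatever single-cell primitives it uses.
It cannot handle all unbounded lock-free algorithms, it cannot leave writes without a response, and it cannot be built from read, write, swap and CAS alone.

There are two ways to do without fetch-and-or (Section~\ref{sec:variants}).
If we give up exact transparency and read one extra register every $L$ steps, then every obstruction-free algorithm becomes wait-free, bounded or not, and the bounded ones keep their amortized cost up to $1+\varepsilon$.
If instead we assume the stochastic scheduler of~\cite{ACS14}, then we keep transparency, and the expected delay is polynomial in $K$, $n$, $b$ and $1/\theta$.

\paragraph{Related work.}
The closest result is the simulation of Timnat and Petrank~\cite{TP14}, which automates the fast-path--slow-path method of Kogan and Petrank~\cite{KP12}.
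It applies to lock-free algorithms written in a \emph{normalized form}, and its operations consult a queue of help requests.
We require neither a normal form nor lock-freedom, and add no step to the fast path.
Universal constructions~\cite{Her91,Her93,FK11}, including the recent one of Che~\cite{Che26}, start from sequential code and pass every operation through their own protocol, so they do not preserve the behavior of a given concurrent algorithm.

Black-box transformations of obstruction-free algorithms are known under restrictions on the scheduler.
Fich, Luchangco, Moir and Shavit~\cite{FLMS05} assume an unknown bound on relative speeds.
Giakkoupis, Helmi, Higham and Woelfel~\cite{GHHW16} use randomization against an oblivious adversary.
Guerraoui, Kapa\l{}ka and Kouznetsov~\cite{GKK06} show that a wait-free contention manager, which can only delay processes, needs a failure detector.
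Their result does not apply here, since our processes execute each other's operations.
Stochastic schedulers are studied further in~\cite{ASV15,BBF26}.

Our slow path is built from known parts.
Running another process's code through a descriptor goes back to~\cite{TSP92,Barnes93}, and our descriptors resemble those of Harris, Fraser and Pratt~\cite{HFP02}.
Helpers agree on the course of an operation through a shared log, as in Ben-David, Blelloch and Wei~\cite{BBW22}.
Their construction assumes that values do not recur in a cell and that writes do not race with CAS steps; we allow both.
The announcement array, and the argument that two attempts suffice, come from~\cite{Her91,Her93,FK11}.
Natarajan and Mittal~\cite{NM14} use an atomic bit-set to mark the edges of a search tree.
What is new is the use of marks as the only means of recruiting helpers, the commutation argument which makes this sufficient for any bounded algorithm, and the resulting tight bound.
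The adversaries in Lemmas~\ref{lem:unbounded}--\ref{lem:nocas} are modeled on those of Ellen et al.~\cite{EFKMT12} and of Censor-Hillel, Petrank and Timnat~\cite{CPT15}.

\paragraph{Roadmap.}
Section~\ref{sec:model} gives the model and defines transparency.
Section~\ref{sec:algorithm} presents the transformation, and Section~\ref{sec:analysis} analyzes it.
Section~\ref{sec:variants} contains the two variants, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:application} an application to retry loops.

\section{System Model}
\label{sec:model}

\subsection{Preliminaries}

\paragraph{Processes and Cells.}
There are $n\ge 2$ deterministic asynchronous processes $p_1,\dots,p_n$, any of which may crash.
A \emph{step} applies one atomic primitive to one shared \emph{cell}.
Local computation is not counted.
The primitives of the source algorithm $A$ are \lit{read}, \lit{write}, \lit{swap} and \lit{CAS}.
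A \lit{swap} is a write that returns the previous content.
The step $\lit{CAS}(x,e,e')$ stores $e'$ in $x$ if $x$ holds $e$, and returns the previous content in either case.

\paragraph{Algorithms.}
We use $A$ only through the following interface.
An invocation puts a process in a local state, which may depend on its identifier and its earlier operations.
A state $\sigma$ is either \emph{final}, and specifies the response, or specifies a step on a cell $\cell(\sigma)$.
If that cell holds $v$, the step leaves $f_\sigma(v)$ in it and moves the process to the state $\delta(\sigma,v)$.
For a write, neither depends on $v$.
Any process that has a copy of $\sigma$ can evaluate these functions.
Memory management inside $A$ is regarded as part of $A$.

\paragraph{Executions and Histories.}
An execution $\alpha$ is a sequence of steps, invocations and responses, starting from the initial configuration.
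We write $|\alpha|$ for its number of steps.
Its \emph{history} is the subsequence of invocations and responses.
The steps of an operation are all the steps its process takes between the invocation and the response, including any spent on helping.

\paragraph{Resources of the Transformation.}
A \emph{word} holds a value of $A$ or an address, together with two more bits.
The step $\lit{mark}(x)$ is a fetch-and-or: it sets the lowest bit of $x$ and returns the resulting word.
Processes may allocate fresh records, at a cost of one step per word.
A record is not reused while it is reachable from a cell or a local variable.
We bound the reachable memory, but do not count the work of the garbage collector.

\subsection{Progress Guarantees}

An algorithm is \emph{wait-free} if no operation takes infinitely many steps, and \emph{lock-free} if every execution with infinitely many steps contains infinitely many responses.
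It is \emph{obstruction-free} if, from every reachable configuration, a process with a pending operation reaches a final state when it runs alone.

\begin{definition}[Bounded Algorithm]
For $b\ge1$, an algorithm is \emph{$b$-bounded} if, from every reachable configuration, a process with a pending operation reaches a final state within $b$ steps when it runs alone, and every local state fits in $b$ words.
\end{definition}

If words are unbounded, the condition on local states is vacuous.
In that case every algorithm that is lock-free with bound $T$, in the sense of~\cite{ACS14}, is $T$-bounded.

A scheduler is \emph{stochastic with threshold $\theta>0$}~\cite{ACS14} if, given any past, each process that has not crashed takes the next step with probability at least $\theta$.
We use this notion only in Theorem~\ref{thm:stochastic} and Corollary~\ref{cor:scu}.
Everywhere else the scheduler is arbitrary.

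\subsection{Transparency}

An algorithm $A'$ is a \emph{version} of $A$ if every history of $A'$ is a history of $A$.
In particular, a version of a linearizable implementation is linearizable.
A version may use additional cells, and stores each value $v$ of $A$ as a word $\enc{v}$, under a fixed injective encoding.

\begin{definition}[Transparency]
Let $K\ge1$. A version $A'$ of $A$ is \emph{$K$-transparent} if the following holds for every execution $\alpha$ of $A$ in which no operation takes more than $K$ steps.
The execution of $A'$ with the same invocations and the same schedule is $\alpha$ itself, except that values are encoded and writes may be issued as swaps.
\end{definition}

A $K$-transparent version is also $1$-transparent, so we prove our lower bounds for $K=1$.

\section{The Transformation $\W_K$}
\label{sec:algorithm}

\paragraph{Words.}
A cell of $A$ holds a word of one of three kinds.
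A \emph{plain} word $\enc v$ is a value $v$ followed by the bits $00$.
A \emph{flagged} word is a value followed by $01$.
A \emph{descriptor} word is the address of a descriptor followed by $11$, and we identify it with that descriptor.
Words of the last two kinds are \emph{marked}.
Initially, all words are plain.
Note that \lit{mark} turns a plain word into a flagged one and leaves a marked word unchanged.
Also, a CAS that expects a plain word fails on a marked word.

\paragraph{Records.}
A \emph{slot} is an auxiliary cell which initially holds $\bot$ and is changed at most once, to a descriptor.
The slot is then \emph{decided}, and that descriptor is its \emph{winner}.
Each slot stands for one step of $A$.
A \emph{descriptor} $D$ is a proposal for carrying out this step.
Its immutable fields are the slot $D.\id{slot}$, the values $D.\id{old}$ and $D.\id{new}$ of the cell before and after the step, and a fresh slot $D.\id{next}$ for the following step.

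A \emph{request} $r$ holds a local state $r.\id{state}$, a fresh slot $r.\id{first}$, and a bit $r.\id{done}$, initially false.
Its \emph{log} is the sequence of winners obtained by starting at $r.\id{first}$ and following the \id{next} fields.
A \emph{batch} is an immutable list of requests.

\begin{algorithm}[t]
\small
\textbf{Shared}: the cells of $A$; $\id{Ann}[1..n]$, initially $\bot$; $\id{Cur}$, initially an empty batch\;
\textbf{Local}: the state $\sigma$ of $A$; $\id{last}$, initially that empty batch; a list $\id{Mine}$, initially empty\;
\BlankLine
\textbf{procedure} $\lit{operation}()$\;
\Indp
\While{$\sigma$ is not final}{
  \eIf{this operation has taken at least $K$ steps}{
    $\sigma\gets\lit{rescue}(\sigma)$\;
  }{
    $x\gets\cell(\sigma)$; $w\gets$ the response to the step of $\sigma$ on $x$, a write being issued as a swap\label{l:native}\;
    \eIf{$w$ is a plain word $\enc v$}{
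      $\sigma\gets\delta(\sigma,v)$\;
    }{
      $v\gets\lit{value}(w)$; $\lit{help}()$\;
      \eIf{the step is a write or a swap}{
        $\sigma\gets\delta(\sigma,v)$\;
      }{
        $\lit{CAS}(x,w,\enc v)$\label{l:clean}\;
      }
    }
  }
}
\textbf{return} the response specified by $\sigma$\;
\Indm
\BlankLine
\textbf{procedure} $\lit{rescue}(\sigma)$\;
\Indp
$r\gets$ a new request with state $\sigma$; $\id{Ann}[i]\gets r$\;
\For{two rounds}{
  $B\gets\lit{help}()$\;
  $B'\gets$ a new batch listing the requests in $\id{Ann}[1..n]$ whose \id{done} bit is false\;
  \If{$B'$ is not empty}{$\lit{CAS}(\id{Cur},B,B')$\;}
}
$\lit{help}()$\;
\textbf{return} $\lit{serve}(r)$\label{l:replay}\;
\Indm
\caption{The fast path of $\W_K(A)$ and the entry to the slow path, for process $p_i$.}
\label{alg:fast}
\end{algorithm}

\begin{algorithm}[t]
\small
\textbf{procedure} $\lit{help}()$\;
\Indp
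$B\gets\lit{read}(\id{Cur})$\;
\If{$B\ne\id{last}$}{
  \For{each request $r$ of $B$, in order}{$\lit{serve}(r)$\;}
  \For{each $(x,D)$ in \id{Mine}}{$\lit{CAS}(x,D,\enc{\lit{value}(D)})$\label{l:sweep}\;}
  empty the list \id{Mine}; $\id{last}\gets B$\;
}
\textbf{return} $B$\;
\Indm
\BlankLine
\textbf{procedure} $\lit{serve}(r)$\;
\Indp
$\tau\gets r.\id{state}$; $\ell\gets r.\id{first}$\;
\While{$\tau$ is not final}{
  $x\gets\cell(\tau)$\;
  \While{$\lit{read}(\ell)=\bot$}{
    $w\gets\lit{mark}(x)$; $v\gets\lit{value}(w)$\;
    \If{$\lit{read}(\ell)=\bot$}{
      $D\gets$ a new descriptor with $\id{slot}=\ell$, $\id{old}=v$, $\id{new}=f_\tau(v)$\;
      \If{$\lit{CAS}(x,w,D)=w$}{
        add $(x,D)$ to \id{Mine}; $\lit{value}(D)$\;
      }
    }
  }
  $D\gets\lit{read}(\ell)$; $\tau\gets\delta(\tau,D.\id{old})$; $\ell\gets D.\id{next}$\;
}
$r.\id{done}\gets$ true; \textbf{return} $\tau$\;
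\Indm
\BlankLine
\textbf{procedure} $\lit{value}(w)$\;
\Indp
\If{$w$ is plain or flagged}{\textbf{return} the value in $w$\;}
$\lit{CAS}(w.\id{slot},\bot,w)$\;
\textbf{return} $w.\id{new}$ if $\lit{read}(w.\id{slot})=w$, and $w.\id{old}$ otherwise\;
\Indm
\caption{The slow path of $\W_K(A)$.}
\label{alg:slow}
\end{algorithm}

\paragraph{The Two Paths.}
The code appears in Algorithms~\ref{alg:fast} and~\ref{alg:slow}.
A process executes the steps of $A$ in line~\ref{l:native}; we call these steps \emph{native}.
If a native step meets a marked word, the process helps the current batch to completion.
A write or swap has taken effect in this case, whereas a read or CAS is repeated.
After $K$ steps, the process publishes its state in a request and has the request included in a batch.

Helpers run the requests of a batch one after another.
To carry out a step, a helper marks the cell, tries to replace its content by a descriptor, and tries to make that descriptor the winner.
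The descriptor is left in the cell, where it both represents the value and alerts other processes.
The code does not depend on $b$.

\section{Analysis of the Transformation}
\label{sec:analysis}

We will prove the following result. The constants in it are absolute.

\begin{theorem}
\label{thm:main}
Let $A$ be a $b$-bounded algorithm for $n$ processes, and let $K\ge1$.
Then $\W_K(A)$ is a $K$-transparent version of $A$ with the following properties.
\begin{enumerate}
\item Every operation takes at most $K+O(nb)$ steps.
\item For every finite execution $\alpha$, there is an execution $\pi(\alpha)$ of $A$ with the same history such that
\[ |\alpha|\le|\pi(\alpha)|+Cm , \]
where $m$ is the number of operations that take more than $K$ steps in $\alpha$, and $C=O(n^2b)$.
If $A$ uses only read and CAS, then $C=O(n(n+b))$.
\item For every $\varepsilon>0$, if $K\ge(1+1/\varepsilon)C$, then $|\alpha|\le(1+\varepsilon)|\pi(\alpha)|$.
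\item At any time, $O(n^3b)$ auxiliary words are reachable.
\end{enumerate}
\end{theorem}

\paragraph{Proof Strategy.}
We first show that batches are served one at a time, and construct $\pi(\alpha)$ (Lemmas~\ref{lem:batches} and~\ref{lem:projection}).
We then show that each process can interrupt a batch only once, and deduce by commuting steps that a batch needs at most $2nb$ steps of $A$ (Lemmas~\ref{lem:interference}--\ref{lem:solo}).
It remains to bound the steps that helpers waste by competing with each other.
We show that each helper wastes $O(1)$ steps per slot on average, plus $O(n)$ per batch (Lemmas~\ref{lem:changes} and~\ref{lem:cost}).
None of these lemmas depends on when an operation decides to call \lit{rescue}.

\subsection{Batches and Epochs}

A batch is \emph{published} when it is stored in \id{Cur}.
Batches are fresh records, so \id{Cur} never returns to an earlier value.
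Since $A$ is deterministic and a decided slot never changes, all calls of $\lit{serve}(r)$ pass through the same sequence of states and slots.
In particular, each slot in this sequence has a well-defined state and cell.
We call $r$ \emph{complete} once its log leads to a final state.

\begin{lemma}
\label{lem:batches}
A batch is published only after all requests of the previously published batches are complete.
Each request belongs to at most one published batch, and each batch has at most $n$ requests.
When the owner of $r$ reaches line~\ref{l:replay}, $r$ belongs to a published batch and is complete.
\end{lemma}
\begin{proof}
When \lit{help} returns $B$, the caller has served every request of $B$, in this call or an earlier one, and has set its \id{done} bit.
A process that replaces $B$ by $B'$ scans \id{Ann} after such a call.
By induction, all requests of $B$ and of earlier batches are complete and done before this scan, so none of them is in $B'$.
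The scan finds at most one request per process.
This proves the first two statements.

Until the owner reaches line~\ref{l:replay}, $\lit{serve}(r)$ is called only from \lit{help}.
So the third statement holds if $r.\id{done}$ is set by then, and in particular if one of the owner's two batches is empty.
Otherwise, let $B_1$ and $B_2$ be the batches returned in the two rounds.
After the first CAS we have $\id{Cur}\ne B_1$, so $B_2$ was published after $r$ was announced.
After the second CAS, $B_2$ has a successor $B_3$.
The creator of $B_3$ scanned \id{Ann} after reading $B_2$ from \id{Cur}, and therefore found $r$.
Either $r$ was done, or it is in $B_3$.
The owner's last call of \lit{help} returns $B_3$ or a later batch, so $r$ is then complete.
\end{proof}

When a nonempty batch $B$ is published, we say that the first slot of its first request \emph{opens}.
A slot stays open until it is decided.
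At that moment the next slot of the same request opens or, if the request is complete, the first slot of the next request of $B$.
The \emph{epoch} of $B$ lasts from its publication until its last request is complete, or to the end of the execution if this never happens.

By Lemma~\ref{lem:batches}, epochs are disjoint, at most one slot is open at any time, and a process reaches a slot only after it has opened.
We will use two consequences repeatedly.
\begin{itemize}
\item[(E1)] If a process reads $\bot$ from its slot $\ell$ in \lit{serve}, then $\ell$ is the open slot at that moment.
\item[(E2)] A call of \lit{help} that begins during an epoch does not return during that epoch.
\end{itemize}

\subsection{The Simulated Execution}

Four kinds of steps put a marked word into a cell of $A$, or remove one from it.
A \emph{flagging} is a \lit{mark} applied to a plain word.
An \emph{installation} is a successful CAS that stores a descriptor in the cell.
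An \emph{overwrite} is a native write or swap applied to a marked word.
A \emph{cleaning} is a successful CAS in line~\ref{l:clean} or~\ref{l:sweep}.

Each descriptor is installed at most once, by its creator.
Since \lit{value} is called only on descriptors that have been installed, a winner is installed before its slot is decided.
By (E1), it is therefore installed while its slot is open.

Fix an execution $\alpha$, finite or infinite.
For a plain or flagged word $w$, let $\val(w)$ be the value in $w$.
For a descriptor $D$, let $\val(D)=D.\id{new}$ if $D$ becomes a winner at any point of $\alpha$, and $\val(D)=D.\id{old}$ otherwise.
Every call $\lit{value}(w)$ that returns gives $\val(w)$, because its CAS leaves the slot decided.

We define $\pi(\alpha)$ by keeping the following events of $\alpha$, in their original order:
\begin{itemize}
\item the invocations and responses;
\item the native steps that meet a plain word, and the overwrites, each as the corresponding step of $A$;
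\item the installation of each winner, as the step of its slot, taken by the \emph{owner} of the request.
\end{itemize}

\begin{lemma}
\label{lem:projection}
The sequence $\pi(\alpha)$ is an execution of $A$ with the same history as $\alpha$.
\end{lemma}
\begin{proof}
We show by induction that, whenever a cell holds the word $w$ in $\alpha$, it holds $\val(w)$ at the corresponding point of $\pi(\alpha)$.
Flaggings and cleanings preserve $\val$.
A native read or CAS that meets a marked word changes neither the cell nor $\sigma$.
A native step that meets a plain word acts as in $A$.
An overwrite of $w$ stores the value prescribed by $A$, and the process continues from $\delta(\sigma,\val(w))$.

Suppose that $D$ is installed in place of $w$, for a slot with state $\tau$.
Then $D.\id{old}=\val(w)$.
This holds even if $w$ left the cell and returned after the installer obtained it, since $\val$ depends only on the word.
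If $D$ is not a winner, the value of the cell is unchanged.
If it is, the value changes from $D.\id{old}$ to $f_\tau(D.\id{old})$ and the log continues from $\delta(\tau,D.\id{old})$, as in $A$.

Finally, the events of each operation are in the right order.
Its native steps precede its request, which starts from the state they produce.
Its winners are installed in log order, since each is installed while its slot is open.
Its response follows them by Lemma~\ref{lem:batches}, and is given by the final state of the log.
\end{proof}

\subsection{The Length of an Epoch}

Fix the epoch of a batch $B$.
Let $k$ be the number of requests in $B$, let $N$ be the number of slots that open in the epoch, and let $u$ be the number of overwrites in the epoch.
A descriptor is \emph{current} if its slot belongs to $B$, and \emph{stale} if its slot belongs to an earlier batch.

\begin{lemma}
\label{lem:interference}
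During the epoch:
(a) each process performs at most one overwrite, so $u\le n$;
(b) each process installs at most one stale descriptor;
(c) each process cleans at most one flagged word, and no current descriptor is cleaned.
\end{lemma}
\begin{proof}
After an overwrite, a process calls \lit{help} before its next native step, so (a) follows from (E2).

A process reads $\bot$ from the slot of a descriptor just before creating and installing it.
For a stale descriptor, this read precedes the epoch, by (E1).
Hence only the first installation by a process in the epoch can be stale, which is (b).

A cleaning of $w$ in line~\ref{l:clean} follows a call of \lit{help} that began after $w$ was obtained.
If the cleaning lies in the epoch, then by (E2) $w$ was obtained before the epoch.
This can happen only once per process, and $w$ is not a current descriptor.
A cleaning in line~\ref{l:sweep} removes a descriptor of a batch whose requests are all complete, which is stale.
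This proves (c).
\end{proof}

\begin{lemma}
\label{lem:persist}
During the epoch, a current descriptor $F$ leaves its cell only through an overwrite, or through the installation of a current descriptor $E$.
In the second case, the slot of $E$ is later than the slot of $F$, and was open at some moment when the cell held $F$.
\end{lemma}
\begin{proof}
Cleanings are excluded by Lemma~\ref{lem:interference}(c).
Suppose that $E$ is installed in place of $F$.
Its creator obtained $F$ from the cell and called $\lit{value}(F)$, which left the slot of $F$ decided.
It then read $\bot$ from the slot of $E$.
By (E1), that slot was open, so it belongs to $B$ and is later than the slot of $F$.
The cell held $F$ both before and after this read.
As $F$ is installed only once, the cell held it at the time of the read.
\end{proof}

The next lemma is the only place in this section where we use the progress guarantee of $A$.

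\begin{lemma}
\label{lem:solo}
$N\le(k+u)b\le 2nb$.
\end{lemma}
\begin{proof}
Let $r$ be a request of $B$ with owner $p$.
Suppose that $b$ consecutive winners of $r$ are installed at times $t_1<\dots<t_b$, in cells $x_1,\dots,x_b$, and that no overwrite occurs in $[t_1,t_b]$.
We claim that the last of these winners completes $r$.

Consider the segment of $\pi(\alpha)$ that corresponds to $[t_1,t_b]$.
Only slots of $r$ are open in this interval, and $p$ is inside \lit{rescue}.
So the segment consists of these $b$ steps of $p$, together with native steps, invocations and responses of other processes.
By Lemma~\ref{lem:persist}, $x_j$ holds a descriptor throughout $[t_j,t_b]$.
A native step on a marked word appears in $\pi(\alpha)$ only if it is an overwrite.
Therefore, after the $j$th step of $p$, no other process accesses $x_j$ in the segment.

Steps of different processes on different cells commute.
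We can thus move the steps of $p$ to the end of the segment, last one first, without changing the response to any step.
The result is an execution of $A$ that ends with $b$ consecutive steps of one operation of $p$.
Since $A$ is $b$-bounded, the state after these steps is final.
This proves the claim.

Let $u_r$ be the number of overwrites between the installations of the first and last winners of $r$.
They split the winners into at most $u_r+1$ groups.
By the claim, a group has at most $b$ winners, and at most $b-1$ if $r$ is not complete.
So at most $(u_r+1)b$ slots of $r$ open, including a possible undecided one.
We sum over $r$, using $\sum_r u_r\le u$ and $k,u\le n$.
\end{proof}

\subsection{The Cost of Helping}

Up to $n$ helpers compete for each slot, and a delayed helper may install its descriptor long after the slot is decided.
Allowing for $n$ installations per slot would lose a factor of $n$, so we count more carefully.
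Let $X$ be the set of cells of the $N$ slots. Clearly $|X|\le N$.

\begin{lemma}
\label{lem:changes}
During the epoch, there are $O(N+u+n)$ flaggings, installations, overwrites and cleanings on the cells of $X$.
\end{lemma}
\begin{proof}
A \emph{run} is a maximal interval of the epoch during which a given cell holds current descriptors.
By Lemma~\ref{lem:persist}, a run ends only with an overwrite or with the epoch.
So there are at most $N+u$ runs, and at most that many installations start a run.

Map every other installation of a current descriptor to the pair consisting of its run and its slot $\ell$.
By Lemma~\ref{lem:persist}, slots strictly increase along a run, so this map is injective.
By the same lemma, the run meets the interval in which $\ell$ is open.
Among the runs on the cell of $\ell$ that meet this interval, all but the last end with an overwrite inside the interval.
The intervals of different slots are disjoint, so there are at most $N+u$ pairs.
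In total, at most $2(N+u)$ current descriptors are installed.

By Lemma~\ref{lem:interference}, at most $n$ stale descriptors are installed, and at most $n$ flagged words are cleaned.
Every other cleaning removes a stale descriptor, which was either present when the epoch began or installed during it.
On $X$, there are at most $N+n$ of these.
There are $u$ overwrites.
Finally, any two flaggings of a cell are separated by an overwrite or a cleaning of that cell, so $X$ sees at most $N+u+(N+2n)$ flaggings.
\end{proof}

\begin{lemma}
\label{lem:cost}
A call of \lit{help} that reads $B$ from \id{Cur} takes $O(kb+N+n)=O(nb)$ steps.
\end{lemma}
\begin{proof}
Copying the states of the requests takes $O(kb)$ steps.
Each slot costs $O(1)$ steps outside the inner loop of \lit{serve}, and each iteration of that loop costs $O(1)$ steps.

If an iteration finds the slot decided, or installs a descriptor, then the slot is decided when the iteration ends.
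There are at most $N$ such iterations, and hence at most $N$ entries in \id{Mine}.
Every other finished iteration ends with a failed CAS.
At most one of these CAS steps is taken after the epoch, since all slots of $B$ are then decided.
For each of the others, a marked word was removed from a cell of $X$, during the epoch, between the \lit{mark} and the CAS.
Distinct iterations give distinct removals, and there are $O(N+n)$ removals by Lemmas~\ref{lem:changes} and~\ref{lem:interference}(a).
Lemma~\ref{lem:solo} gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:projection}, $\W_K(A)$ is a version of $A$.
Until some operation takes more than $K$ steps, no step of \lit{rescue} is taken, all words are plain, and all steps are native.
Hence $\W_K(A)$ is $K$-transparent.

\paragraph{Worst Case.}
After its first $K$ steps, an operation finishes at most one iteration of the main loop and one call of \lit{rescue}.
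These contain at most four calls of \lit{help}, each taking $O(nb)$ steps by Lemma~\ref{lem:cost}.
Creating the request and the two batches takes $O(b+n)$ steps.
By Lemma~\ref{lem:batches}, line~\ref{l:replay} only replays a complete log, whose length is at most $2nb$.
This proves Property~1.

\paragraph{Total Cost.}
The native steps that appear in $\pi(\alpha)$ number at most $|\pi(\alpha)|$.
We divide the remaining steps into three classes.
Below, $k$, $N$ and $u$ refer to the batch being charged.

The first class consists of the steps of \lit{help} after the read of \id{Cur}.
Because of the variable \id{last}, a process takes such steps in at most one call per batch.
This gives $O(n(kb+N+n))$ steps per batch.

The second class consists of the remaining steps of those iterations of the main loop that meet a marked word.
There are $O(1)$ of them per iteration.
By the end of such an iteration, the word that was met has left its cell at least once: it was overwritten, or cleaned, or the CAS in line~\ref{l:clean} failed.
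So the iterations of one process meet the results of distinct flaggings and installations.
The helpers of a batch perform $O(N+n)$ of these during its epoch, by Lemma~\ref{lem:changes}.
After the epoch, each helper finishes at most one iteration of the inner loop, which adds at most $2n$.
Summing over the processes gives $O(n(N+n))$ steps per batch.

The third class consists of the remaining steps of \lit{rescue}.
These number $O(b+n)$ per call, plus $O(N)$ per batch for the replays.

By Lemma~\ref{lem:solo}, a batch with $k\ge1$ requests is charged $O(nkb+nub+n^2)$ steps in all.
This is $k\cdot O(n^2b)$.
If $A$ has no writes or swaps, then $u=0$ and the charge is $k\cdot O(n(n+b))$.
At most $m$ operations take a step in \lit{rescue}, and each request is in at most one published batch.
This proves Property~2.

Since $m\le|\alpha|/K$, the condition $K\ge(1+1/\varepsilon)C$ gives $Cm\le\frac{\varepsilon}{1+\varepsilon}|\alpha|$, and Property~3 follows.

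\paragraph{Space.}
A request occupies $O(nb)$ words together with its log.
The variables \id{Ann} and \id{Cur}, and the local variables of each process, refer to $O(n)$ requests or logs each.
The list \id{Mine} of a process holds $O(nb)$ descriptors, all belonging to the batch it is serving.
Every descriptor in a cell of $A$ is in the list of its creator, since line~\ref{l:sweep} ensures that it has left the cell before the list is emptied.
The total is $O(n^3b)$ words.
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Doing Without Fetch-and-Or}
\label{sec:variants}

\subsection{Occasional Polling}

For $L\ge1$, let $\W_{K,L}(A)$ be obtained from $\W_K(A)$ by three changes.
We replace $\lit{mark}(x)$ by $\lit{read}(x)$.
A write of $A$ is issued as a write, and the process continues as if it had met a plain word.
Finally, a process calls \lit{help} at the end of the iteration containing every $L$th of its native steps, counted across operations.
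When there are no requests, such a call is a single read.

\begin{theorem}
\label{thm:poll}
The algorithm $\W_{K,L}(A)$ is a version of $A$, and uses only read, write, CAS and the primitives of $A$.
If $A$ is obstruction-free, then $\W_{K,L}(A)$ is wait-free.
If $A$ is $b$-bounded, then every operation takes at most $K+O(nLb)$ steps.
In that case, for every $0<\varepsilon\le1$ there are $L=O(1/\varepsilon)$ and $K=O(n^2b/\varepsilon^2)$ for which every finite execution satisfies $|\alpha|\le(1+\varepsilon)|\pi(\alpha)|$.
\end{theorem}
\begin{proof}
A write applied to a marked word still counts as an overwrite.
Lemmas~\ref{lem:batches}, \ref{lem:projection}, \ref{lem:interference}(b,c), \ref{lem:persist} and~\ref{lem:changes} hold with the same proofs.
In place of Lemma~\ref{lem:interference}(a), we obtain from (E2) that each process takes at most $L$ native steps in an epoch.
In particular, $u\le nL$.

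In the proof of Lemma~\ref{lem:cost}, the word expected by a failed CAS may now be plain.
The change that caused the failure is either counted in Lemma~\ref{lem:changes}, or is one of the at most $nL$ native steps of the epoch.
So a call of \lit{help} takes $O(N+nL)$ steps, besides copying $k$ local states.

Let $A$ be obstruction-free.
If $N$ were infinite for some epoch, then one request would have infinitely many winners.
The epoch has finitely many native steps, so from some point on all steps of $\pi(\alpha)$ would belong to one operation that never finishes.
This contradicts obstruction-freedom.
Thus every call of \lit{help} takes finitely many steps, and so does every operation.

Let $A$ be $b$-bounded.
The proof of Lemma~\ref{lem:solo} gives $N\le(k+u)b=O(nLb)$, and the worst-case bound follows as before.
The periodic reads of \id{Cur} number at most $|\alpha|/L$.
The accounting for Theorem~\ref{thm:main} then gives
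\[ |\alpha|\le|\pi(\alpha)|+\frac{|\alpha|}{L}+C'\,\frac{|\alpha|}{K},\qquad C'=O(n^2Lb). \]
For $L=\lceil4/\varepsilon\rceil$ and $K=\lceil4C'/\varepsilon\rceil$, we get $|\alpha|\le|\pi(\alpha)|/(1-\varepsilon/2)\le(1+\varepsilon)|\pi(\alpha)|$.
\end{proof}

Thus, in our model, amortized step complexity does not separate wait-freedom from bounded obstruction-freedom by any constant factor.

\begin{corollary}
Suppose that an object has a $b$-bounded linearizable implementation from read, write and CAS, in which every finite execution with history $H$ has at most $\Phi(H)$ steps.
Then, for every $0<\varepsilon\le1$, it has a wait-free linearizable implementation from the same primitives, with two more bits per word and garbage-collected records, in which every finite execution with history $H$ has at most $(1+\varepsilon)\Phi(H)$ steps, and every operation takes $O(n^2b/\varepsilon^2)$ steps.
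\end{corollary}

\subsection{Stochastic Schedulers}

Let $\W'_K(A)$ be $\W_K(A)$ with $\lit{mark}(x)$ implemented by the following loop.
Read $x$, and return the word if it is marked.
Otherwise, try to flag it by a CAS, and return the flagged word if the CAS succeeds.
If the CAS fails, repeat.

\begin{theorem}
\label{thm:stochastic}
If $A$ is $b$-bounded, then $\W'_K(A)$ is a $K$-transparent version of $A$ that does not use fetch-and-or.
Under any stochastic scheduler with threshold $\theta$, the expected number of system steps from an invocation until it returns, or its process crashes, is $K/\theta+O(nb/\theta^2)$.
\end{theorem}
\begin{proof}
The last step of the loop acts as an atomic \lit{mark}, and its other steps leave the memory unchanged.
So transparency and all the lemmas of Section~\ref{sec:analysis} continue to hold, provided that we count each loop as one step.
After its first $K$ steps, an operation therefore executes $O(nb)$ loops and $O(nb)$ other steps.

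A CAS in the loop succeeds if it immediately follows the read.
Given any past, a live process takes the next step with probability at least $\theta$, so each loop takes $O(1/\theta)$ steps in conditional expectation.
The operation thus takes $K+O(nb/\theta)$ steps in expectation.
While it is pending and its process is live, each system step belongs to it with probability at least $\theta$, which gives the bound.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section, a version may use unbounded words and any number of extra cells.
Unless stated otherwise, its steps may apply arbitrary read-modify-write primitives to single cells.

\subsection{The Worst-Case Bound is Optimal}

\begin{theorem}
\label{thm:lower}
For all $n\ge2$ and $d\ge1$, there is a lock-free $(2d+4)$-bounded algorithm $A$ such that, in every $1$-transparent version of $A$, some operation takes at least $(n-1)d$ steps.
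\end{theorem}
\begin{proof}
Let $M=2n^2d$.
The algorithm has cells $\id{Next}[1..M]$ and \id{Pos}, with values in $\{1,\dots,M\}$, all initially $1$.
The operation $\lit{set}(j,v)$ writes $v$ to $\id{Next}[j]$.
The operation $\lit{walk}()$ reads a value $v$ from \id{Pos}, follows \id{Next} for $d$ hops from $v$ to some $y$, and applies $\lit{CAS}(\id{Pos},v,y)$.
It returns $y$ on success, and starts again on failure.
This algorithm is lock-free and $(2d+4)$-bounded.

Fix a $1$-transparent version.
For a function $g$ on $\{1,\dots,M\}$, let $p_n$ perform $\lit{set}(j,g(j))$ for every $j$, and then stop.
By transparency, $\id{Next}[j]$ now holds $\enc{g(j)}$, and no other cell has changed.
Each of the other $n-1$ processes then invokes one \lit{walk}.
They run in rounds, in which each unfinished process takes one step, in a fixed order.
In any such history of $A$ in which all the walks return, one of them returns $g^{(n-1)d}(1)$.

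We choose $g$ gradually.
After $t$ rounds, we will have fixed $g$ on at most $nt$ indices, including every index accessed in these rounds.
We will also have a path $1=a_0,\dots,a_t$ with $g(a_i)=a_{i+1}$ for $i<t$, such that $g(a_t)$ is not fixed.
The cells accessed in round $t+1$ depend only on the states of the walkers after round $t$, and so are already determined.
Choose an unfixed index $a_{t+1}\ne a_t$ that is not accessed in round $t+1$, and set $g(a_t)=a_{t+1}$.
Set $g(j)=j$ for the other unfixed indices accessed in this round.
The choice of $M$ leaves room to do this for $R=(n-1)d-1$ rounds.

Suppose that all the walks return within $R$ steps.
Their responses are then determined, while $g^{(n-1)d}(1)=g(a_R)$ is not.
Choosing $g(a_R)$ different from all the responses gives a history that $A$ does not have.
\end{proof}

\subsection{The Assumptions are Necessary}

Unbounded lock-free algorithms can starve even under a stochastic scheduler~\cite{ACS14}.
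They are also the limit of transparency.

\begin{lemma}
\label{lem:unbounded}
There is a lock-free algorithm that has no wait-free $1$-transparent version.
\end{lemma}
\begin{proof}
The algorithm has cells $X[0],X[1],\dots$, initially $0$.
Each process applies $\lit{CAS}(X[j],0,1)$ for $j=0,1,\dots$, resuming in each operation where it last stopped.
An operation returns the index at which it succeeds.
The algorithm is lock-free, and never returns an index twice.

In a $1$-transparent version, a process $q$ running alone returns $0,1,2,\dots$, and the operation that returns $j$ accesses only $X[j]$.
Let another process $p$ invoke an operation.
Whenever $p$ is about to access some $X[j]$, first run $q$ until it has returned $j$, if it has not already done so.
Schedule all other steps of $p$ at once.
Then $q$ never accesses a cell after $p$ has, and behaves as if it were alone.
If $p$ returned an index, we could continue $q$ until it too had returned that index.
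So $p$ takes infinitely many steps without returning.
\end{proof}

Next, writes have to return some information.

\begin{lemma}
\label{lem:blind}
There is an $O(1)$-bounded lock-free algorithm that has no wait-free $1$-transparent version in which writes are issued as writes.
\end{lemma}
\begin{proof}
For a bit $c$, the operation $\lit{update}(i,c)$ writes $(i,c)$ to the cell $X$ if $i$ is odd, and to the cell $Y$ if $i$ is even.
The operation $\lit{scan}()$ repeatedly reads $X$ and $Y$ until two consecutive passes agree, and returns the pair of values.

Let $q$ perform $\lit{update}(i,c_i)$ for $i=1,2,\dots$.
It receives no information, so it takes one write per operation regardless of the other processes.
Let $p$ invoke \lit{scan} after the fourth update, and take its $t$th step just after update $4t$.
In any history of $A$ with these updates, such a scan returns the values of two consecutive updates.
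But step $t$ of $p$ reveals at most one of the updates $4t-1$ and $4t$, so $p$ never sees two consecutive updates.
If $p$ returns, we can flip the bit of a returned update that it has not seen, without changing its response.
This response is then incorrect.
\end{proof}

Finally, some primitive beyond those of $A$ is needed.
Consider the fetch-and-increment counter with one cell $R$, in which each process remembers the last value $v$ it knows $R$ to have held.
An operation repeats $\lit{CAS}(R,v,v+1)$, updating $v$ each time, until it succeeds.
This algorithm is linearizable, lock-free and $O(1)$-bounded.
A process running alone from the initial configuration takes one step per operation.

\begin{lemma}
\label{lem:nocas}
For $n\ge3$, this counter has no wait-free $1$-transparent version that uses only read, write, swap and CAS.
Moreover, for $n\ge2$, no wait-free linearizable fetch-and-increment from read, write and CAS lets a process running alone from the initial configuration take at most one step in each of its operations.
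\end{lemma}
\begin{proof}
Suppose that either statement fails, and let $q$ be the process running alone.
Its operations $o_0,o_1,\dots$ return $0,1,\dots$ and take at most one step each.
Each $o_j$ changes the content of a cell, since an operation of another process, run alone, must return $j$ just before $o_j$ and $j+1$ just after it.

Let $p\ne q$ invoke an operation.
We give $p$ infinitely many steps while maintaining the following invariant: $q$ has performed a prefix of its solo execution, and every cell accessed in the rest of that execution holds the same word as it does there.
Under the invariant $p$ has not returned, since $q$ could go on to return every natural number.
This contradicts wait-freedom.

Suppose that $p$ is about to access the cell $y$.
If the step is a read, or if $q$ will never access $y$ again, let $p$ take it.
Otherwise, run $q$ until just before the next operation $o_j$ that accesses $y$.
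If the step of $p$ is a CAS, then it fails either just before or just after $o_j$, because $o_j$ changes $y$.
We schedule it at such a point.
It remains to show that the step cannot be a write or a swap.

For the first statement, all operations of $q$ access $y=R$.
Compare letting $p$ take its step now with letting it do so after $o_j$ and $o_{j+1}$.
The memory is the same in both cases.
Yet a third process running alone must return at most $j+1$ in the first case, and at least $j+2$ in the second.

For the second statement, the step would be a write.
Compare letting $p$ write before $o_j$ with letting it write after $o_j$, and then run $p$ alone.
It cannot distinguish the two cases, but must return $j$ in the first and $j+1$ in the second.
\end{proof}

\section{Application - Retry Loops under a Stochastic Scheduler}
\label{sec:application}

Transparency allows a probabilistic analysis of $A$ to be reused for $\W_K(A)$.
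We illustrate this on the class $\id{SCU}(q,s)$ of~\cite{ACS14}.
An operation in this class takes $q$ preliminary steps and then enters a loop.
Each iteration reads a cell $R$ and $s-1$ other cells, and applies a CAS to $R$ that expects the value read.
The operation returns when the CAS succeeds.
We assume that local states fit in $O(q+s)$ words, so that the algorithm is $O(q+s)$-bounded.

\begin{corollary}
\label{cor:scu}
Let $A$ be in $\id{SCU}(q,s)$, let $\lambda>0$, and let $K=q+(s+1)\lceil\lambda\theta^{-s}\rceil$.
Under every scheduler, each operation of $\W_K(A)$ takes at most $K+O(n(q+s))$ steps.
Under a stochastic scheduler with threshold $\theta$ whose choices depend only on the execution so far, the executions of $A$ and $\W_K(A)$ can be coupled so that their first $t$ steps coincide with probability at least $1-te^{-\lambda}$.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:main}.
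An iteration of $A$ succeeds if its $s+1$ steps are consecutive, so, given any past, it ends in failure with probability at most $1-\theta^s$.
An operation therefore takes more than $K$ steps with probability at most $e^{-\lambda}$.
At most $t$ operations take a step among the first $t$ steps.
If none of them exceeds $K$ steps, the executions coincide by transparency.
\end{proof}

For example, take the uniform scheduler, constant $q$ and $s$, and $\lambda=n$.
The transformed algorithm has polynomial worst-case step complexity.
With probability at least $1-e^{-n/2}$, it takes the same steps as the lock-free algorithm for the first $e^{n/2}$ steps of the execution.

\section{Discussion}

For bounded algorithms, and with cost measured in shared-memory steps, wait-freedom can be added after the algorithm is designed.
It needs no assumption on the scheduler, and costs no steps until an operation exceeds the chosen threshold.

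Step counts do not capture every cost.
On current hardware a swap is more expensive than a write, and our fast path performs a local bit test and a counter update at each step.
An operation that is always fast in $A$, such as a single read, may take up to $K+O(nb)$ steps if it meets marked words.
We have not evaluated the transformation experimentally.

Several questions remain open.
We obtain the optimal worst case $O(nb)$ and the factor $1+\varepsilon$ for different values of $K$.
For constant $\varepsilon$, the two are achieved together when $A$ uses only read and CAS and $b\ge n$, but we do not know whether this is possible in general.
We rely on a garbage collector, and it would be useful to recycle records explicitly without adding steps to the fast path.
Finally, a native fetch-and-add would corrupt a descriptor word, so source algorithms that use this primitive are not covered.

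\end{document}
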